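# Limits of Robust In-Context Regression: Exact Risk and Breakdown Point under Attacks on the Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial bounds of He and Xing for Transformers in in-context regression contain the factor $\Phi=(1-\sqrt{d/t}-\varepsilon/\sqrt t)^{-1}$, where $t$ is the context length, $d$ the dimension and $\varepsilon$ the Frobenius attack budget. They require $\varepsilon<\sqrt t-\sqrt d$. The factor measures how far an attack can move the model's effective linear weight. We determine how much any predictor, with any architecture and positional encoding, can improve on it. The true breakdown point is $\sqrt t$. Whenever $(\sqrt t-\varepsilon)_+^2\le d/2$, the optimal squared error is $1-(\sqrt t-\varepsilon)_+^2/d$, up to $O(\sqrt{\log d/d})$. For long contexts it is $\varepsilon^2/(2t)$, until it jumps from $1/2$ to $1$ at the breakdown point. For small budgets and a fixed ratio $d/t<1$, the factor $\Phi$ is optimal, including its constant. At $t=d$, the error for small budgets is $(12\varepsilon^2/(\pi^2t))^{1/3}$ to leading order. Explicit attacks and explicit estimators give the matching bounds.

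## 1 Introduction

In in-context learning (ICL), a Transformer infers a task from examples in its prompt. Gaussian linear regression is the standard model for studying this ability (Garg et al., 2022; von Oswald et al., 2023). Because the examples are supplied at inference time, they are exposed to attack (Anwar et al., 2024).

He and Xing (2025) bound the adversarial Rademacher complexity of a one-layer Transformer in this model, with and without positional encoding (PE). Their adversary perturbs the covariates within a Frobenius ball and leaves the labels unchanged. Their argument places the model's effective linear weights in an ellipsoid around the least squares solution, and the attack stretches this ellipsoid by a factor $\Phi$. Both of their adversarial theorems inherit $\Phi$ and stop at its pole, $\varepsilon=\sqrt t-\sqrt d$.

The factor comes from applying Weyl's inequality to least squares. It is therefore unclear whether it describes the task or only that estimator. A model pretrained on Gaussian prompts knows what a clean design looks like, and might use this knowledge to undo part of an attack. We address the question by computing the smallest error that the effective weight of any predictor can have. We make three contributions.

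First, we show that the breakdown point is $\sqrt t$, and we find the optimal risk near it for every ratio $t/d$. An attacked prompt is worth $(\sqrt t-\varepsilon)_+^2$ clean examples whenever this number is at most $d/2$. For $t\le d/2$, this covers every budget.

Second, we find the whole risk curve for long contexts. Least squares and the one-step gradient estimator each lose a factor of at least two. When $1\ll d\ll t$, exactly half of the signal can still be recovered at the budget where $\Phi$ diverges.

Finally, we find the exact small-budget asymptotics when $t$ and $d$ are proportional. For $t>d$, they show that the diameter bound of He and Xing cannot be improved by any constant factor.

The table summarizes the results, with $\rho=\varepsilon/\sqrt t$ and $\gamma=d/t$. The zero predictor has risk $1$.

| Regime | Risk bound given by $\Phi$ | Optimal risk, to leading order |
|---|---|---|
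| $(\sqrt t-\varepsilon)_+^2\le d/2$ | none | $1-(\sqrt t-\varepsilon)_+^2/d$ |
| $2\le d\ll t$, $\rho<1$ | $\rho^2/(1-\rho)^2$ | $\rho^2/2$ |
| $0<\gamma<1$, small $\rho$ | $\rho^2/(1-\sqrt\gamma)^2$ | $\rho^2/(1-\sqrt\gamma)^2$ |
| $\gamma=1$, small $\rho$ | none | $(12\rho^2/\pi^2)^{1/3}$ |
| $\gamma>1$, small $\rho$ | none | $1-1/\gamma+2\rho/\gamma$ |

## 2 Related Works

**Adversarial ICL.** Anwar et al. (2024) show how to hijack linear Transformers trained on regression. Li et al. (2025) and Kumano (2026) study the robustness of in-context classifiers. These works, like He and Xing (2025), analyze specified Transformer models. Our lower bounds apply to all predictors.

**Wasserstein Contamination.** A Frobenius attack is a joint Wasserstein-2 contamination of the covariates. Zhu et al. (2022) and Liu and Loh (2021) give rates for regression under Wasserstein-1 contamination. The closest exact result is that of Chao and Dobriban (2023). They contaminate the *responses* and prove that least squares is minimax for prediction. We contaminate the design, and the answer is different. Nietert and Kuhn (2026) find the leading term of the minimax regret over a small Wasserstein ball. There, the true law may be any member of the ball. Here, a lower bound must defeat a learner who knows that the clean data are Gaussian and noiseless. To our knowledge, exact risks for this problem were not known. The precise results of Javanmard et al. (2020) and Xing et al. (2021) concern attacks on the test point.

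**Regression with an Uncertain Design.** El Ghaoui and Lebret (1997) and Chandrasekaran et al. (1997) obtain ridge-type estimators by minimizing a worst-case residual. Beck and Eldar (2007) study worst-case parameter error under bounded response noise. Li et al. (2020) optimize feature attacks against least squares. We optimize over both the attack and the estimator.

Several of our tools are classical. The lower bounds combine the two-point method (Donoho and Liu, 1988) with Hunt–Stein averaging, which Chao and Dobriban also use. The estimators in Sections 4.1 and 4.2 lie on the trust-region path (Moré and Sorensen, 1983), up to scaling. The estimator for $\gamma=1$ is a spectral filter of the kind used in optimal recovery (Melkman and Micchelli, 1979).

## 3 Preliminaries

### 3.1 ICL Task and Effective Weight

We write $|\cdot|$ for the Euclidean norm and use the data model of He and Xing.

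**Assumption 3.1 (Data Generation Model).** Let $t\ge1$ and $d\ge2$. The design $X\in\mathbb R^{t\times d}$ has i.i.d. $\mathcal N(0,1)$ entries. The task vector is $\mu\sim\mathcal N(0,I_d/d)$ and the query is $x_q\sim\mathcal N(0,I_d)$. These three are independent. The labels are $y=X\mu$ and $y_q=\mu^\top x_q$.

A *predictor* is any Borel function $f(X,y,x_q)$. This includes Transformers of every depth and width, with any PE. Its *effective weight* is its best linear approximation in the query,
$$w_f(X,y)=\mathbb E_{x_q}[f(X,y,x_q)\,x_q].$$
We set $w_f=0$ where $f(X,y,\cdot)$ is not square integrable.

### 3.2 Adversarial Risk

Call $X'$ *admissible* if $\|X'-X\|_F\le\varepsilon$. We study the optimal risk
$$R=R(t,d,\varepsilon)=\inf_w\ \mathbb E\sup_{X'\text{ admissible}}|w(X',y)-\mu|^2,$$
where the infimum is over Borel maps. Equivalently, $R$ is the best prediction risk when the examples are attacked before the query is drawn. It is nondecreasing in $\varepsilon$ and at most $1$.

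In the loss of He and Xing, the adversary also sees and perturbs the query. Let $\widetilde L(f)$ be the expected worst-case squared prediction error under this stronger attack, with the same total budget.

**Proposition 3.1.** For every predictor $f$, with $g\sim\mathcal N(0,1)$,
$$\widetilde L(f)\ge\max\big\{R,\ \mathbb E[g^2\mathbf 1\{|g|\le\varepsilon\}]\big\}.$$

All our lower bounds therefore apply to $\widetilde L$. The second term tends to $1$ as $\varepsilon\to\infty$, whatever $t$ is. So for budgets that grow with the context, nontrivial prediction requires an unperturbed query. Our upper bounds are for $R$.

### 3.3 The Factor $\Phi$

Let $t>d$, and let $\hat w$ be the least squares solution for $(X',y)$. The attacked solution space of He and Xing is the ellipsoid
$$\{w:\ |X'(w-\hat w)|^2\le\tau\}.\tag{1}$$
Their Proposition 4.3 bounds its diameter, to leading order, by $2\sqrt{\tau/t}\,\Phi$. This is the source of $\Phi$ in their Theorems 4.3 and 4.4.

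The vector $X'(\hat w-\mu)$ is an orthogonal projection of $(X-X')\mu$. Hence (1) contains $\mu$ once $\tau\ge\varepsilon^2|\mu|^2$. This gives the benchmark risk $(\rho\Phi)^2$ used in the table.

## 4 Main Results

### 4.1 Risk near the Breakdown Point

Define the *effective context length* $t_\varepsilon=(\sqrt t-\varepsilon)_+^2$.

**Theorem 4.1 (Large Budgets).** There is an absolute constant $C$ such that, whenever $t_\varepsilon\le d/2$,
$$1-\frac{(\sqrt{t_\varepsilon}+C)^2}{d}\ \le\ R\ \le\ 1-\frac{(\sqrt{t_\varepsilon}-C\sqrt{\log d})_+^2}{d}.$$

With $n\le d$ clean examples, the optimal risk is $1-n/d$. The attack thus reduces the number of examples from $t$ to $t_\varepsilon$. The error terms do not depend on $t$.

The lower bound rests on a geometric quantity.

**Definition 4.1 (Ambiguity Radius).** Let $A(X,\mu)$ be the maximum of $|P\mu|$ over orthogonal projections $P$ on $\mathbb R^d$ and $Q$ on $\mathbb R^t$ such that
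$$Qy=0,\qquad\|XP-QX\|_F\le\varepsilon.\tag{2}$$

**Lemma 4.1 (Reflection Bound).** We have $R\ge\mathbb EA^2$. Moreover, suppose that with probability at least $1-\delta$, a set-valued rule $\mathcal W(X',y)$ contains $\mu$ for all admissible $X'$. Then with probability at least $1-2\delta$, some admissible $X'$ has $\operatorname{Diam}\mathcal W(X',y)\ge2A$.

The reflections $I-2P$ and $I-2Q$ turn the prompt into a second prompt with the same labels, and the adversary presents the midpoint of the two. Each lower bound below is a choice of $P$ and $Q$. Taking $Q=0$ gives the following.

**Lemma 4.2 (One-Sided Attack).** For each $z_0\in(0,1)$ there is a constant $C(z_0)$ such that $t_\varepsilon\le z_0^2d$ implies
$$\mathbb EA^2\ge1-\frac{(\sqrt{t_\varepsilon}+C(z_0))^2}{d}.$$

For the upper bound we use ridge regression, indexed by the norm of its output.

**Definition 4.2 (Ridge Path).** Let $H'=X'^\top X'$ have least eigenvalue $\lambda_0$. As $\lambda$ decreases from $\infty$ to $-\lambda_0$, the norm of $(H'+\lambda I)^{-1}X'^\top y$ increases from $0$. If it stays bounded, the limit is orthogonal to the bottom eigenspace of $H'$. In that case, continue from the limit along a bottom eigenvector, chosen measurably from $X'$. This defines a continuous curve $(w_r)_{r\ge0}$ with
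$$|w_r|=r,\qquad X'^\top(y-X'w_r)\in\mathbb R\,w_r\quad(r>0).\tag{3}$$

**Lemma 4.3 (Crossing Lemma).** Let $|\mu|=1$ and $|y|>\varepsilon$. Let $X'$ be admissible and put $\Delta=X-X'$. Let $0<r\le1$, let $k:[0,r]\to[1,\infty)$ be continuous, and set $m(\zeta)=k(\zeta)\,w_{\zeta/k(\zeta)}$. Then at least one of the following holds.

1. $|m(r)-\mu|^2\le1-r^2$.
2. There are $z\in(0,r)$ and orthonormal vectors $n,p$ such that $\mu=zn+\theta p$ and
$$|\theta Xp+\kappa y|^2\le|\theta\Delta p+\kappa y|^2+z^2|\Delta n|^2,\tag{4}$$
where $\theta=\sqrt{1-z^2}$ and $\kappa=k(z)-1$.

The lemma is deterministic and handles all attacks at once. If $k\equiv1$ and $r^2\le1/2$, then (4) forces $|Xp|\le\varepsilon$. Such a vector $p$ is exactly what (2) needs when $P=pp^\top$ and $Q=0$. This is why the two bounds in Theorem 4.1 meet. The proofs are in Appendices B.2 and B.3.

### 4.2 Risk for Long Contexts

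We next consider $d\ll t$, which includes fixed dimension.

**Theorem 4.2 (Long Contexts).** Let $d/t\to0$ and $\varepsilon/\sqrt t\to\rho$. Then
$$R\to\begin{cases}\rho^2/2,&\rho<1,\\ 1,&\rho>1.\end{cases}$$
If $d/t\to0$, $d\to\infty$ and $(\sqrt t-\varepsilon)/\sqrt d\to z\in[0,\infty)$, then
$$R\to\max\{1/2,\ 1-z^2\}.$$

The pole of $\Phi$ is at $z=1$, where the optimal risk is $1/2$. The second statement also shows that the range $t_\varepsilon\le d/2$ in Theorem 4.1 cannot be enlarged by any constant factor.

The usual estimators do not attain $\rho^2/2$. To see this, take $|\mu|=1$ and a unit vector $v\perp\mu$. The attack $X'=X(I-\rho v\mu^\top)$ moves least squares to $\mu+\rho v$. The attack $X'=X-\rho yv^\top$ moves the one-step estimator $X'^\top y/t$ to $\mu-\rho v+o(1)$. Both cost $(\rho+o(1))\sqrt t$. The optimal estimator is ridge regression scaled back up, which makes the adversary divide its budget between these two kinds of attack. The proof is in Appendix B.4.

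### 4.3 Risk for Small Budgets

Fix a sequence with $t\to\infty$ and $d/t\to\gamma\in(0,\infty)$. Let $R_-(\rho)$ and $R_+(\rho)$ be the lower and upper limits of $R(t,d,\rho\sqrt t)$.

**Theorem 4.3 (Small Budgets).** As $\rho\downarrow0$,
$$R_\pm(\rho)=\begin{cases}(1+o(1))\,\rho^2/(1-\sqrt\gamma)^2,&\gamma<1,\\[2pt] (1+o(1))\,(12\rho^2/\pi^2)^{1/3},&\gamma=1,\\[2pt] 1-(1-\rho)^2/\gamma+O_\gamma(\rho^2),&\gamma>1.\end{cases}$$

The excess over the clean risk has order $\rho^2$, $\rho^{2/3}$ and $\rho$ in the three cases. Sensitivity to attack therefore peaks at $t=d$ even for the best predictor. Here $\rho\to0$ with $\gamma$ fixed. Comparison with Theorem 4.2 shows that taking $\gamma\to0$ first changes the constant by a factor of two.

The first case gives a direct converse to the diameter bound of He and Xing. Call a rule $\mathcal W$ *valid* if, with probability tending to one, it contains $\mu$ for all admissible $X'$.

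**Corollary 4.1 (Optimality of $\Phi$).** Fix $\gamma,\eta\in(0,1)$, and then fix $\rho>0$ sufficiently small. With probability tending to one, any given valid rule satisfies
$$\sup_{X'}\operatorname{Diam}\mathcal W(X',y)\ge(1-\eta)\,2\rho\Phi.$$
The ellipsoid (1) with $\tau=(1+\eta)\varepsilon^2$ is valid. With probability tending to one, its diameter is at most $(1+\eta)\,2\rho\Phi$ for all admissible $X'$.

The proofs are in Appendix B.5.

## 5 Conclusion

The factor $\Phi$ is the true price of a small attack when $t>d$ are proportional. Its pole is not a limit of the task, since learning remains possible up to $\varepsilon=\sqrt t$. No architecture or PE can improve on the risks found here.

These results concern the error of the effective weight and the diameter of the solution space. They are not lower bounds on Rademacher complexity, which vanishes for a singleton class under any attack. Two questions remain open. For fixed $0<\gamma<2$ and $0<\rho<1-\sqrt{\gamma/2}$, we have the small-$\rho$ asymptotics but not the exact curve. We also have not determined how large a Transformer must be to attain $R$.

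## References

- Anwar, U., von Oswald, J., Kirsch, L., Krueger, D., and Frei, S. (2024). Understanding in-context learning of linear models in transformers through an adversarial lens. arXiv:2411.05189.
- Beck, A. and Eldar, Y. C. (2007). Regularization in regression with bounded noise: A Chebyshev center approach. *SIAM J. Matrix Anal. Appl.* 29.
- Birman, M. S. and Solomyak, M. (2003). Double operator integrals in a Hilbert space. *Integral Equations Operator Theory* 47.
- Chandrasekaran, S., Golub, G. H., Gu, M., and Sayed, A. H. (1997). Worst-case parameter estimation with bounded model uncertainties. *American Control Conference*.
- Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
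- Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16.
- Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* 43.
- El Ghaoui, L. and Lebret, H. (1997). Robust solutions to least-squares problems with uncertain data. *SIAM J. Matrix Anal. Appl.* 18.
- Garg, S., Tsipras, D., Liang, P., and Valiant, G. (2022). What can transformers learn in-context? A case study of simple function classes. *NeurIPS*.
- Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- He, W. and Xing, Y. (2025). Impact of positional encoding: Clean and adversarial Rademacher complexity for transformers under in-context regression. arXiv:2512.09275.
- Javanmard, A., Soltanolkotabi, M., and Hassani, H. (2020). Precise tradeoffs in adversarial training for linear regression. *COLT*.
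- Kumano, S. (2026). Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754.
- Li, F., Lai, L., and Cui, S. (2020). Optimal feature manipulation attacks against linear regression. arXiv:2003.00177.
- Li, T., Zhang, C., Chen, X., Cao, Y., and Zou, D. (2025). On the robustness of transformers against context hijacking for linear classification. arXiv:2502.15609.
- Liu, Z. and Loh, P.-L. (2021). Robust W-GAN-based estimation under Wasserstein contamination. arXiv:2101.07969.
- Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72.
- Melkman, A. A. and Micchelli, C. A. (1979). Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM J. Numer. Anal.* 16.
- Moré, J. J. and Sorensen, D. C. (1983). Computing a trust region step. *SIAM J. Sci. Stat. Comput.* 4.
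- Nietert, S. and Kuhn, D. (2026). Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109.
- Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.* 13.
- Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.
- von Oswald, J. et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
- Xing, Y., Zhang, R., and Cheng, G. (2021). Adversarially robust estimate and risk analysis in linear regression. *AISTATS*.
- Zhu, B., Jiao, J., and Steinhardt, J. (2022). Generalized resilience and robust statistics. *Ann. Statist.* 50.

## Appendix A. Useful Lemmas

The following results are classical. In them, $X$ is standard Gaussian and $\mu$ is a fixed unit vector.

**Lemma A.1 (Chi Variables).** For $n\ge1$, we have $\sqrt n-1/(2\sqrt n)\le\mathbb E\chi_n\le\sqrt n$, and hence $\mathbb E(\chi_n-\sqrt n)^2\le1$. Also $\mathbb P(|\chi_n-\sqrt n|>1+x)\le2e^{-x^2/2}$ for $x\ge0$.

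**Lemma A.2 (Bidiagonal Form;** Silverstein, 1985; Dumitriu and Edelman, 2002**).** There are orthonormal bases $v_1=\mu,v_2,\dots,v_d$ of $\mathbb R^d$ and $u_1,\dots,u_t$ of $\mathbb R^t$ in which $X$ is upper bidiagonal. For $j\le\min(t,d)$, row $j$ has diagonal entry $a_j\sim\chi_{t-j+1}$ and superdiagonal entry $b_j\sim\chi_{d-j}$, where $\chi_0=0$.

**Lemma A.3 (Gaussian Min-Max Inequality;** Gordon, 1988; Thrampoulidis et al., 2015**).** Let $g\in\mathbb R^t$ and $g'\in\mathbb R^d$ be independent standard Gaussian vectors. For continuous $\psi$ and real $a$,
$$\mathbb P\Big(\min_{|p|=1}\{|Xp|+\psi(p)\}<a\Big)\le2\,\mathbb P\Big(|g|+\min_{|p|=1}\{\langle g',p\rangle+\psi(p)\}\le a\Big).$$

**Lemma A.4 (Spectrum;** Davidson and Szarek, 2001; Marchenko and Pastur, 1967**).** With probability at least $1-2e^{-x^2/2}$, all $\min(t,d)$ singular values of $X$ lie in $[\,|\sqrt t-\sqrt d|-x,\ \sqrt t+\sqrt d+x\,]$.

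If $d/t\to\gamma\in(0,1]$, the spectral measure of $(X^\top X/t)^{1/2}$ at $\mu$ converges weakly in probability to
$$\nu(dx)=\frac{\sqrt{(\sigma_+^2-x^2)(x^2-\sigma_-^2)}}{\pi\gamma x}\,\mathbf 1_{[\sigma_-,\sigma_+]}(x)\,dx,\qquad\sigma_\pm=1\pm\sqrt\gamma.$$

The version at $\mu$ follows from the usual law because the coordinates of $\mu$ in the eigenbasis can be taken uniform on the sphere and independent of the eigenvalues.

## Appendix B. Proofs

Suprema of Borel functions are universally measurable, so the risks are well defined. For set-valued rules, we assume that the events in question are measurable.

### B.1 Proof of Proposition 3.1

Leave the query unperturbed. For fixed $(X,\mu)$, Bessel's inequality gives
$$\mathbb E_{x_q}\sup_{X'}(f-\mu^\top x_q)^2\ge\sup_{X'}\mathbb E_{x_q}(f-\mu^\top x_q)^2\ge\sup_{X'}|w_f(X',y)-\mu|^2.$$
Hence $\widetilde L(f)\ge R$.

For the second bound, let $u=\mu/|\mu|$ and $g=\langle u,x_q\rangle$. When $|g|\le\varepsilon$, replace $x_q$ by $x_q-gu$. The value $F=f(X,y,x_q-gu)$ and the vector $\mu$ are jointly independent of the symmetric variable $g$. Therefore
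$$\mathbb E[(F-|\mu|g)^2\mathbf 1\{|g|\le\varepsilon\}]\ge\mathbb E[g^2\mathbf 1\{|g|\le\varepsilon\}].\qquad\square$$

### B.2 Proof of Lemmas in Section 4.1

**Proof of Lemma 4.1.** Fix $(X,\mu)$ and a maximizing pair $(P,Q)$, which exists by compactness. Define
$$\widetilde X=(I-2Q)X(I-2P),\qquad\widetilde\mu=(I-2P)\mu,\qquad X'=(X+\widetilde X)/2.$$
Then $\widetilde X\widetilde\mu=(I-2Q)y=y$ and $|\mu-\widetilde\mu|=2A$. Multiplying $X-\widetilde X$ on the right by $I-2P$ shows that $\|X-\widetilde X\|_F=2\|XP-QX\|_F$. So $X'$ is admissible for both instances.

The group $O(t)\times O(d)$ acts by $(X,\mu)\mapsto(UXV^\top,V\mu)$. This action preserves $A$ and the law of the data. Fix an estimator, let $L(X,\mu)$ be its worst-case loss, and let $\overline L$ be the Haar average of $L$ over the orbit.

For each $(U,V)$, both rotated instances can produce the observation $(UX'V^\top,Uy)$. Therefore
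$$L(UXV^\top,V\mu)+L(U\widetilde XV^\top,V\widetilde\mu)\ge\tfrac12|\mu-\widetilde\mu|^2=2A^2.$$
The two instances lie in the same orbit, so averaging gives $\overline L\ge A^2$. Thus $\mathbb EL=\mathbb E\overline L\ge\mathbb EA^2$.

For the second claim, let $\overline\delta(X,\mu)$ be the Haar probability that coverage fails on the orbit. Then $\mathbb E\overline\delta\le\delta$. With Haar probability at least $1-2\overline\delta$, both rotated instances are covered. In that case $\mathcal W(UX'V^\top,Uy)$ contains two points at distance $2A$. Taking expectations finishes the proof. $\square$

**Reduction to a unit vector.** The norm $|\mu|$ is independent of $(X,\mu/|\mu|)$, and $\mathbb E|\mu|^2=1$. The radius $A$ is homogeneous in $\mu$, and every estimator below is positively homogeneous in $y$. From now on, we may therefore take $\mu$ to be a fixed unit vector. We write $\Delta=X-X'$ and $p_\perp=p-\langle p,\mu\rangle\mu$.

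**Proof of Lemma 4.2.** Put $s=\sqrt{t_\varepsilon}$ and $z_1=(1+z_0)/2$. In the notation of Lemma A.2, define $Z\ge0$ by
$$Z^2=\sum_{j\le\min(t,d)}z_1^{2(j-1)}\big(|a_j-\sqrt t|+|b_j-\sqrt d|\big)^2.$$
By Lemma A.1, the $j$th bracket has $L^2$ norm at most $2+2\sqrt j$. So $\mathbb EZ^2$ is bounded in terms of $z_0$.

For $z\in[0,z_1]$, let $p=\sum_jp_jv_j$ be the normalization of $\sum_{j\le d}(-z)^{j-1}v_j$. Then $|p_j|\le z_1^{j-1}$ and $Xp=\sum_{j\le\min(t,d)}(a_j-zb_j)p_ju_j$. Hence
$$\langle p,\mu\rangle^2\ge1-z^2,\qquad|Xp|\le|\sqrt t-z\sqrt d|+Z.\tag{5}$$

Let $\Pi$ project onto the row space of $X$, and put $Z'=(\sqrt d\,|\Pi\mu|-\sqrt t)_+$. If $t\ge d$, then $Z'=0$. Otherwise, $\mathbb E|\Pi\mu|^2=t/d$ and $\mathbb E|\Pi\mu|=\mathbb E\chi_t/\mathbb E\chi_d$, so Lemma A.1 gives $\mathbb EZ'^2\le1$.

We claim that
$$\sqrt{d(1-A^2)}\le s+\frac{Z+Z'}{z_1-z_0}.\tag{6}$$
If $s+Z+Z'>z_1\sqrt d$, the right side exceeds $\sqrt d$ and there is nothing to prove. Otherwise there are two cases.

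- Suppose $Z\le\varepsilon$. Take $z=(\sqrt t-\varepsilon+Z)_+/\sqrt d\le z_1$. Then $0\le\sqrt t-z\sqrt d\le\varepsilon-Z$. By (5), the pair $P=pp^\top$, $Q=0$ satisfies (2). Thus $\sqrt{d(1-A^2)}\le z\sqrt d\le s+Z$.
- Suppose $Z>\varepsilon$. Take $P=I-\Pi$ and $Q=0$. Then $\sqrt{d(1-A^2)}\le\sqrt t+Z'\le s+Z+Z'$.

This proves (6). Taking $L^2$ norms proves the lemma. $\square$

**Proof of Lemma 4.3.** We have $\langle X'^\top y,\mu\rangle=|y|^2-\langle y,\Delta\mu\rangle>0$. As $\zeta\downarrow0$, the unit vector $m(\zeta)/\zeta$ tends to the direction of $X'^\top y$. Hence the continuous function
$$F(\zeta)=\langle m(\zeta),\mu\rangle-\zeta^2$$
is positive for small $\zeta>0$. If $F(r)\ge0$, the first alternative holds.

Otherwise, $F(z)=0$ for some $z\in(0,r)$, so $\mu-m(z)$ is orthogonal to $m(z)$. Write $m(z)=zn$ and $\mu-m(z)=\theta p$, and put
$$e=(1+\kappa)y-X'm(z),\qquad a=\theta Xp+\kappa y,\qquad a'=\theta\Delta p+\kappa y.$$
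By (3), $X'^\top e$ is parallel to $n$. Thus $\langle e,X'p\rangle=0$, which gives $\langle e,a\rangle=\langle e,a'\rangle$. Also $a-e=-z\Delta n$. Therefore
$$|a|^2=2\langle e,a'\rangle-|e|^2+z^2|\Delta n|^2\le|a'|^2+z^2|\Delta n|^2.\qquad\square$$

### B.3 Proof of Theorem 4.1

The lower bound follows from Lemmas 4.1 and 4.2 with $z_0=1/\sqrt2$.

For the upper bound, apply Lemma A.3 with $\psi(p)=\sqrt d\,|p_\perp|$. For every unit vector $p$,
$$\langle g',p\rangle+\sqrt d\,|p_\perp|\ge-|\langle g',\mu\rangle|-(|g'_\perp|-\sqrt d)_+.$$
Let $\ell=C_0\sqrt{\log d}$, with $C_0$ a large absolute constant. By Lemma A.1, the following event has probability at least $1-d^{-2}$:
$$\big||y|-\sqrt t\big|\le\ell,\qquad|Xp|\ge\sqrt t-\sqrt d\,|p_\perp|-\ell\quad\text{for all unit }p.\tag{7}$$

Let $s=\sqrt{t_\varepsilon}$. If $s\le\ell$, the zero estimator suffices. Otherwise, use $w_r$ with
$$r=\frac{z_*|y|}{\sqrt t+\ell},\qquad z_*=\frac{s-\ell}{\sqrt d}\le\frac1{\sqrt2}.$$
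On (7), we have $|y|>\varepsilon$. Since $z_*\le\sqrt{t/d}$, we also have $z_*-2\ell/\sqrt d\le r\le z_*$.

Apply Lemma 4.3 with $k\equiv1$. In the second alternative, $z<z_*$ and $z\le\theta$. So (4) gives
$$|Xp|^2\le|\Delta p|^2+|\Delta n|^2\le\varepsilon^2.$$
But $|p_\perp|=z$, so (7) gives $|Xp|>\sqrt t-z_*\sqrt d-\ell=\varepsilon$, a contradiction. Thus on (7), the loss is at most $1-(s-3\ell)_+^2/d$ for every attack.

Off (7), the loss is at most $(1+|y|/\sqrt t)^2$. By Cauchy–Schwarz, this contributes at most $C_1/d$ to the risk, for an absolute constant $C_1$. Together with $R\le1$, we obtain
$$d(1-R)\ge\big((s-3\ell)_+^2-C_1\big)_+\ge(s-3\ell-\sqrt{C_1})_+^2.\qquad\square$$

### B.4 Proof of Theorem 4.2

**Conventions.** Here and in B.5, divide $X$, $X'$ and $y$ by $\sqrt t$, so that the budget tends to $\rho$. The symbol $o(1)$ denotes convergence to zero in probability as $t\to\infty$, uniformly over attacks. We write w.h.p. for "with probability tending to one".

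It suffices to bound losses w.h.p. Indeed, project the estimator onto the ball of radius $2|y|$. W.h.p. this does not increase its error, and it makes the loss bounded in $L^2$.

For unit vectors $p$ and $q$, we use the identity
$$\|Xpp^\top-qq^\top X\|_F^2=|Xp|^2+|X^\top q|^2-2\langle q,Xp\rangle^2.\tag{8}$$

**Lower bound.** By Lemma A.4, $\|X^\top X-I\|_{\rm op}=o(1)$. If $\rho>1$, the pair $P=\mu\mu^\top$, $Q=0$ satisfies (2) w.h.p., so $R\to1$.

If $0<\rho<1$, fix $0<\theta<\rho/\sqrt2$ and a unit vector $v\perp\mu$. Let $p=\theta\mu+\sqrt{1-\theta^2}\,v$. Let $q$ be the normalized projection of $Xv$ onto $y^\perp$. Then (8) equals $2\theta^2+o(1)$, so $A\ge\theta$ w.h.p. Lemma 4.1 gives $\liminf R\ge\rho^2/2$.

**Upper bound.** Let $\rho<1$, and fix $r_0>0$ with $1/2<r_0^2<1-\rho^2/2$. Use the estimator
$$2r_0^2\,w_{|y|/(2r_0)}.$$
This is $m(r)$ in Lemma 4.3, with $r=r_0|y|$ and $k(\zeta)=\max\{1,2\zeta^2/|y|^2\}$. The hypotheses of the lemma hold w.h.p.

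Suppose the second alternative holds. Expand (4), using
$$|Xp|^2=1+o(1),\qquad\langle y,Xp\rangle=\theta+o(1),\qquad2\theta\langle y,\Delta p\rangle\le\theta^2+|\Delta p|^2+o(1).$$
This gives
$$\theta^2(1+\kappa)\le(\theta^2+\kappa)|\Delta p|^2+z^2|\Delta n|^2+o(1).$$
Since $\kappa=(z^2-\theta^2)_+ +o(1)$, it follows that
$$\theta^2\max\{1,2z^2\}\le\rho^2\max\{\theta^2,z^2\}+o(1).$$
Dividing by $\max\{\theta^2,z^2\}\ge1/2$ yields $\min\{1,2\theta^2\}\le\rho^2+o(1)$. W.h.p. this is impossible, because $\rho<1$ and $\theta^2\ge1-r_0^2-o(1)$.

The first alternative therefore holds for all attacks, and $\limsup R\le1-r_0^2$. Now let $r_0^2\uparrow1-\rho^2/2$.

**The transition window.** For $z<1/\sqrt2$, apply Theorem 4.1. For $z\ge1/\sqrt2$, fix any $\rho'<1$ and $z'<1/\sqrt2$. The original budget eventually lies between $\rho'\sqrt t$ and $\sqrt t-z'\sqrt d$. By monotonicity, every limit point of $R$ lies in $[\rho'^2/2,\ 1-z'^2]$. Hence $R\to1/2$. $\square$

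### B.5 Proof of Theorem 4.3 and Corollary 4.1

Keep the conventions of B.4. Write $S=(X^\top X)^{1/2}$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. In each case, $t\to\infty$ before $\rho\downarrow0$.

**Case $\gamma<1$, upper bound.** Least squares has error $X'^+\Delta\mu$, where $^+$ denotes the pseudoinverse. By Weyl's inequality, its norm is at most $\rho/(\sigma_--\rho)+o(1)$.

**Case $\gamma<1$, lower bound.** Let $\mathcal D$ be the space of continuous, compactly supported functions on $[0,\infty)$ that vanish near $\sigma_-$. It is dense in $L^2(\nu)$. For $\psi\in\mathcal D$, put
$$\varphi(x)=\frac{\psi(x)}{x^2-\sigma_-^2},\qquad\Lambda\psi=\int x^2\varphi\,d\nu.$$
The density of $\nu$ vanishes like a square root at $\sigma_-$, so $x^2/(x^2-\sigma_-^2)\notin L^2(\nu)$. Thus $\Lambda$ is an unbounded linear functional on $\mathcal D$, and its kernel is dense.

Given $\eta\in(0,1)$, approximate the constant function $1$ by an element $\psi$ of this kernel, so that $\int\psi\,d\nu\ge(1-\eta)\|\psi\|_\nu>0$. Since $\Lambda\psi=0$,
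$$\int\varphi\,d\nu=-\sigma_-^{-2}\int\psi\,d\nu.\tag{9}$$

Let $p_0$ be a unit bottom eigenvector of $S$. By Lemma A.4, its eigenvalue tends to $\sigma_-$ and $\langle p_0,\mu\rangle=o(1)$. Define
$$p=\frac{p_0+c\,\varphi(S)\mu}{|p_0+c\,\varphi(S)\mu|},\qquad c=\frac{(1-\eta)\rho\sigma_-}{\|\psi\|_\nu}.$$
The two summands are orthogonal w.h.p., so the denominator is at least $1$.

Since $\Lambda\psi=0$, we have $\langle Xp,y\rangle=o(1)$. Hence there is a unit vector $q\perp y$ with $q=Xp/|Xp|+o(1)$. For this pair, (8) equals
$$\frac{|S^2p|^2-|Xp|^4}{|Xp|^2}+o(1)\le\frac{|(S^2-\sigma_-^2I)p|^2}{|Xp|^2}+o(1)\le(1-\eta)^2\rho^2+o(1).$$
The first inequality holds because the numerator on the left is $\min_a|(S^2-aI)p|^2$. So (2) holds w.h.p., and (9) gives
$$A\ge|\langle p,\mu\rangle|\ge\frac{(1-\eta)^2\rho}{\sigma_-\sqrt{1+c^2\|\varphi\|_\nu^2}}-o(1).\tag{10}$$
The function $\psi$ does not depend on $\rho$. Apply Lemma 4.1, let $\rho\downarrow0$, and then let $\eta\downarrow0$.

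**Case $\gamma=1$, lower bound.** Now $\nu$ has density $\sqrt{4-x^2}/\pi\le2/\pi$ on $[0,2]$. Fix a small $\eta>0$, and define $h$ by $2h^3/(3\pi)=(1-\eta)\rho^2$. For small $\rho$, we have $h<\eta$.

Let $P$ and $Q_0$ be the spectral projections of $X^\top X$ and $XX^\top$ onto $[0,h^2]$. Then $XP=Q_0X$. Write $Q_0y=\delta q_0$ with $\delta>0$ and $|q_0|=1$. We have
$$|X^\top q_0|\le h,\qquad\delta^2=\int_0^hx^2\,d\nu+o(1)\le(1-\eta)\rho^2+o(1).$$

Let $\mu_\eta$ be the component of $\mu$ with singular values above $\eta$. In the corresponding left singular subspace, choose $\xi$ with $X^\top\xi=\mu_\eta/|\mu_\eta|^2$. Then $\langle\xi,y\rangle=1$, $Q_0\xi=0$ and $|\xi|\le1/(\eta|\mu_\eta|)$. Set
$$q=\frac{q_0-\delta\xi}{|q_0-\delta\xi|},\qquad Q=Q_0-q_0q_0^\top+qq^\top.$$
This is an orthogonal projection with $Qy=0$. Moreover,
$$XP-QX=(q_0q_0^\top-qq^\top)X=\delta(q_0\xi^\top+\xi q_0^\top)X+O_\eta(\delta^2)$$
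in Frobenius norm. Its norm is therefore at most $\delta\big(1/|\mu_\eta|+O_\eta(h)\big)$.

Since $|\mu_\eta|^2\ge1-2\eta/\pi-o(1)$, this is below $\rho$ w.h.p. when $\rho$ is small. Lemma 4.1 gives
$$R_-(\rho)\ge\nu[0,h]=\frac{2h}\pi\big(1+O(h^2)\big),\qquad\frac{2h}\pi=\Big(\frac{12(1-\eta)\rho^2}{\pi^2}\Big)^{1/3}.$$
Let $\rho\downarrow0$ and then $\eta\downarrow0$.

**Case $\gamma=1$, upper bound.** Now define $h$ by $2h^3/(3\pi)=\rho^2$. Put $S'=(X'^\top X')^{1/2}$ and use
$$w=\max(S',h)^{-2}X'^\top y,$$
where the maximum is applied to eigenvalues.

Recall that $y=X'\mu+\Delta\mu$. Let $\mu_i$ and $\delta_i$ be the coordinates of $\mu$ and $\Delta\mu$ in the right and left singular bases of $X'$, with $\delta_i=0$ for directions in $\ker X'$. If $\sigma_i\ge h$, the error coordinate is $\delta_i/\sigma_i$. If $x=\sigma_i^2/h^2<1$, it is $-(1-x)\mu_i+\sqrt x\,\delta_i/h$. By Cauchy–Schwarz, its square is at most $(1-x)\mu_i^2+\delta_i^2/h^2$. Summing gives
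$$|w-\mu|^2\le\mu^\top(I-S'^2/h^2)_+\,\mu+\rho^2/h^2.\tag{11}$$

Fix $\eta>0$. Choose an even, Lipschitz, compactly supported function $G_0$ with $G_0(x)^2\ge(1-x^2)_+$ and $\int_0^\infty G_0^2\le2/3+\eta$. Put $G(x)=G_0(x/h)$. The first term in (11) is at most $|G(S')\mu|^2$.

We compare $G(S')$ with $G(S)$ by divided differences (Birman and Solomyak, 2003). Let
$$M=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad\bar\mu=\begin{pmatrix}0\\\mu\end{pmatrix},$$
and define $M'$ in the same way from $X'$. Since $G$ is even, $G(M)\bar\mu=(0,G(S)\mu)$, and likewise for $M'$. Let $(\beta_j,e_j)$ and $(\alpha_i,e_i')$ be orthonormal eigenpairs of $M$ and $M'$. Then
$$\langle e_i',(G(M')-G(M))\bar\mu\rangle=\sum_j\frac{G(\alpha_i)-G(\beta_j)}{\alpha_i-\beta_j}\,\langle e_i',(M'-M)e_j\rangle\,\langle e_j,\bar\mu\rangle,$$
with the convention $0/0=0$. The quotient is at most $C_\eta/(h+||\alpha_i|-|\beta_j||)$ in absolute value.

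Let $\nu_t$ be the spectral measure of $S$ at $\mu$. Cauchy–Schwarz in $j$, followed by summation in $i$, gives
$$|(G(S')-G(S))\mu|^2\le2\rho^2C_\eta^2\sup_{a\ge0}\int\frac{\nu_t(dx)}{(h+|a-x|)^2}\le\frac{C'_\eta\rho^2}{h}+o(1).$$
In the last step, the integrands are uniformly bounded and uniformly Lipschitz for fixed $h$. So $\nu_t$ may be replaced by $\nu$, whose density is bounded.

Finally, $|G(S)\mu|^2\le(2h/\pi)(2/3+\eta)+o(1)$ and $\rho^2/h=O(h^2)$. Substituting in (11) yields
$$R_+(\rho)\le\frac{2h}{\pi}(1+\eta)+O_\eta(h^{3/2}).$$
Since $2h/\pi=(12\rho^2/\pi^2)^{1/3}$ and $\eta$ is arbitrary, this matches the lower bound.

**Case $\gamma>1$.** Lemmas 4.1 and 4.2, with $z_0\in(\gamma^{-1/2},1)$, give $R_-(\rho)\ge1-(1-\rho)^2/\gamma$.

For the upper bound, use $w=X'^+y$, and let $N$ project onto $\ker X'$. For small $\rho$,
$$|w-\mu|^2=|N\mu|^2+|X'^+\Delta\mu|^2\le|N\mu|^2+\frac{\rho^2}{(\sqrt\gamma-1-\rho)^2}+o(1).$$
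If $N\mu\ne0$, the vector $p=N\mu/|N\mu|$ satisfies $|Xp|=|\Delta p|\le\rho$. By (7), $|p_\perp|\ge(1-\rho)/\sqrt\gamma-o(1)$. Therefore
$$|N\mu|^2=1-|p_\perp|^2\le1-(1-\rho)^2/\gamma+o(1).$$
This completes the proof of Theorem 4.3. $\square$

**Proof of Corollary 4.1.** Under Assumption 3.1, $|\mu|\to1$ in probability, and $\Phi\to1/(\sigma_--\rho)$. The lower bound follows from the second part of Lemma 4.1 and from (10), applied with a smaller value of $\eta$. By Section 3.3, the ellipsoid is valid. In the original scale, its diameter is $2\sqrt\tau/\sigma_{\min}(X')$. By Lemma A.4 and Weyl's inequality, this is at most $2\sqrt{1+\eta}\,\rho\Phi+o(1)$. $\square$
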